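# The Memory Cost of the Projection Consensus and a Gap Theorem for Anonymous Regularizations of a Stochastic Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the influence matrix $P$ of the DeGroot model has several final classes, consensus can be restored by weak links of the PageRank type, which are chosen without knowing $P$, or by the orthogonal projection method, which uses $P$. We ask whether links chosen without knowing $P$ can also produce the projection consensus. Each agent may keep $k$ opinions, all updated by $P$. They are coupled by fixed nonnegative links, with any number of hubs, and passage to the limit in the links is allowed. For aperiodic matrices with two or more prescribed final classes, the least sufficient $k$ is exactly the size of the largest class. If only the order $n$ of the matrix is known, it lies between $n-1$ and $n+2$. The main result shows that this cost is not peculiar to projection. Suppose that every agent belongs to a final class and that the total weights of the classes in the consensus are invariant under renumbering within a class. If these weights vary at all as the block of a class of size $m$ ranges over positive matrices, then $k\ge m/2$. If they are also determined by $\lim P^t$, then $k>m-\log_2m-2$, which is asymptotically sharp.

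## 1. INTRODUCTION

In DeGroot's model [1], the opinions of $n$ agents evolve by $s(t+1)=Ps(t)$, where $P$ is row stochastic. Suppose that $P^\infty=\lim P^t$ exists. If $P$ has several final classes, each of them reaches its own consensus, and a common one requires some intervention.

Agaev and Chebotarev [2] proposed to replace $s(0)$ by the nearest vector from which consensus is reached. If $S$ is the corresponding orthogonal projection, then $P^\infty S=\mathbf 1\alpha^{\rm T}$ for a probability vector $\alpha$. They called this matrix the regularized power limit of $P$. The method was developed further in [3, 4].

Another intervention, familiar from PageRank [5], replaces $P$ by $(1-\varepsilon)P+\varepsilon\mathbf 1\theta^{\rm T}$, where $\theta$ is a fixed probability vector. As $\varepsilon\to0$, the consensus tends to $\theta^{\rm T}P^\infty s(0)$. A weakly influential hub gives the same limit, which generally differs from $\alpha^{\rm T}s(0)$ [6].

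It is remarked in [2, Section 11] that additional arcs can emulate the projection method, but that their structure is more complex than in PageRank. Once $\alpha$ is known, such arcs are easy to find: take $\theta=\alpha$ (see also [7]). The PageRank links, however, can be installed before $P$ is known. *Can the projection consensus be obtained from links that do not depend on $P$, and how much memory must the agents have for this?*

We show that it can, and determine the memory exactly when the final classes are prescribed. We then ask whether some other rule that treats the members of a class equally and responds to their mutual influences is substantially cheaper. For systems without nonbasic agents, the answer is negative in the sense of Theorem 4.

The closest earlier techniques come from other fields. Berg, Ordentlich, and Shayevitz [8] proved that an automaton testing whether a distribution on $m$ letters is uniform needs $\Omega(m)$ states. They also describe the device, used in our first construction, of storing one sample to detect coincidences. Montúfar and Rauh [9] proved that a memoryless controller unable to distinguish $k$ states need not randomize among more than $k$ actions. The lower bounds in Theorems 1–3 follow from their argument once a passage to the limit is justified. These arguments exploit a particular target function, which singles out the uniform distribution. Theorem 4 covers every nonconstant symmetric target and needs different tools.

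Sections 2 and 3 contain notation and auxiliary facts. Section 4 defines the admissible links, and Section 5 describes their limitations. Sections 6–8 deal with the projection method and Section 9 with general rules. The proofs are collected in the Appendix.

## 2. BASIC NOTATION

We follow the terminology of [2]. A stochastic matrix is *proper* (aperiodic) if its powers converge, and *regular* if they converge to a matrix with equal rows. Its *final classes* $C_1,\dots,C_\nu$ are the closed communicating classes of the associated Markov chain. Their members are *basic*, and the other agents are *nonbasic*.

Let $m_i=|C_i|$, and let $P_i$ be the block of $P$ on $C_i$. Its stationary vector is denoted by $\pi^i$ and is extended by zeros when necessary. By $\mathcal P(C_1,\dots,C_\nu)$ we denote the set of proper stochastic matrices of order $n$ with exactly these final classes.

For a vector $w$ and a set $C$, put $w(C)=\sum_{u\in C}w_u$. The norm $\|\cdot\|$ is Euclidean, $e_u$ is a coordinate vector, $\mathbf 1_C$ is the indicator of $C$, and
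$$V_m=\{z\in\mathbb R^m:\mathbf 1^{\rm T}z=0\}.$$
We write $a\sim b$ for $a=(1+o(1))b$.

## 3. AUXILIARY RESULTS

By Theorems 2 and 3 of [2], the weight vector of the projection method is
$$\alpha=\frac{\sum_i\beta_i\pi^i}{\sum_i\beta_i},\qquad \beta_i=\frac1{\|\pi^i\|^2}.\tag{1}$$

We use the tree theorem for Markov chains [10, 11]. The stationary vector of a regular matrix $W$ is proportional to $(\tau_\omega)$, where $\tau_\omega$ is the principal minor of $I-W$ obtained by deleting row and column $\omega$. This minor equals the sum, over the spanning trees converging to $\omega$, of the products of the entries of $W$ along their arcs.

We also need one fact about permutations of coordinates. Every exterior power $\Lambda^kV_m$, $0\le k\le m-1$, is an irreducible representation of the symmetric group [12, Proposition 3.12].

The following elementary averaging lemma will be applied to weak links of very different magnitudes.

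**Lemma 1.** *Let $A$ be an irreducible stochastic matrix with stationary vector $\pi$. A walk moves according to $A$ and, after each step ending at $u$, is stopped with probability $\gamma_u$, where $\gamma\ne0$. As $\max_u\gamma_u\to0$, for any starting point, the mean number of steps made from $u$ is $\sim\pi_u/\pi^{\rm T}\gamma$, and the probability of being stopped at $u$ is $\sim\pi_u\gamma_u/\pi^{\rm T}\gamma$.*

## 4. LINKS THAT DO NOT DEPEND ON THE INFLUENCE MATRIX

Let every agent keep $k\ge1$ opinions. The $j$th opinion of agent $u$ is the *node* $(j,u)$, and the nodes with the same $j$ form a *layer*. Any finite number of further nodes, called *hubs*, may be added. The matrix
$$\widehat P=\operatorname{diag}(P,\dots,P,I)$$
performs a DeGroot step in each of the $k$ layers and leaves the hubs unchanged.

A *$k$-layer scheme* is a pair of row stochastic matrices $Q$ and $B$, the second one rectangular. It defines the process
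$$x(0)=Bs(0),\qquad x(t+1)=Wx(t),\qquad W=\widehat PQ.\tag{2}$$
Thus $B$ distributes the initial opinions among the nodes, and $Q$ contains the additional links. These may join any nodes and may use the agents' numbers. If $W$ is regular with stationary vector $\mu$, then (2) leads to the consensus $\mu^{\rm T}Bs(0)$. We call $B^{\rm T}\mu$ the *weight vector* of the scheme at $P$.

A *rule* on a family $\mathcal P$ assigns a probability vector $w=w(P)$ to every $P\in\mathcal P$. It is *$k$-realizable* if there is one sequence of $k$-layer schemes such that, for every $P\in\mathcal P$, the matrices $W$ are regular and the weight vectors converge to $w(P)$. The number of hubs may grow along the sequence. No rate of convergence or uniformity in $P$ is required.

For example, $Q=(1-\varepsilon)I+\varepsilon\mathbf 1\theta^{\rm T}$ and $B=I$ give PageRank. Hence the *PageRank limit*
$$w^{\rm T}=\theta^{\rm T}P^\infty\tag{3}$$
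is 1-realizable on all proper matrices [6, Theorem 5].

**Remark 1.** Additive links give nothing more. Consider a protocol $\dot x=-(I-\widehat P+K)x$ that reaches consensus, where $K$ has zero row sums and nonpositive off-diagonal entries. The matrix $Q=(I+K)^{-1}$ is stochastic with positive diagonal, and $I-\widehat PQ=(I-\widehat P+K)Q$. Thus, for proper $P$, this protocol and (2) have the same consensus.

## 5. WHAT CAN A SCHEME LEARN ABOUT A CLASS?

Fix a proper matrix, one of its final classes $C$ of size $m$, and a vector $s\in\mathbb R^n$. Let $P(A)$ be obtained by replacing the block on $C$ with $A\in\mathcal A_m$, where $\mathcal A_m$ is the set of positive stochastic matrices of order $m$. Given a rule $w$, put
$$f(A)=w(P(A))^{\rm T}s,\qquad \varphi(\pi)=f(\mathbf 1\pi^{\rm T}),\tag{4}$$
where $\pi$ is a positive probability vector.

**Lemma 2.** *Suppose that $w$ is $k$-realizable on $\{P(A):A\in\mathcal A_m\}$ and $k<m$. Then:*

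1. *The functions $f$ and $\varphi$ are ratios of polynomials whose denominators are positive on their domains. For $\varphi$, both polynomials can be taken of degree at most $k$.*
2. *For every $A\in\mathcal A_m$, there is a $k$-dimensional subspace $X\subseteq V_m$ such that $f(A')=f(A)$ whenever $A'\in\mathcal A_m$ and $(A'-A)X=0$.*
3. *For every positive $\pi$, there is a probability vector $\pi'$ with at most $k$ nonzero components such that $\varphi((1-t)\pi+t\pi')\ge\varphi(\pi)$ for $0\le t<1$.*

Although (2) applies $P$ infinitely often, item 2 says that the consensus is pinned down by the action of $A$ on only $k$ vectors. These vectors depend on $A$. For a single scheme, item 3 is the argument of [9].

## 6. HOW MANY LAYERS DOES THE PROJECTION METHOD NEED?

It is convenient to describe a scheme through the Markov chain with transition matrix $W$. Each transition consists of a $P$-step within a layer followed by a $Q$-move. In our constructions there are no hubs, node $(j,u)$ starts with the opinion $s_u(0)$, and the probability not assigned to any listed $Q$-move is that of staying in place.

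Suppose that the final classes are known. Give each agent a label $\lambda(u)\in\{1,\dots,k\}$, and fix a member $v_i$ of each class $C_i$. From node $(j,u)$, allow two moves:

* with probability $\varepsilon$, go to $(\lambda(u),u)$;
* if $\lambda(u)=j$, then with probability $\varepsilon^2$ *restart*: choose $i$ uniformly from $\{1,\dots,\nu\}$ and go to $(\lambda(v_i),v_i)$.

The layer records the label of an earlier position of the walk. A restart requires the present label to coincide with it.

**Proposition 1.** *As $\varepsilon\to0$, these schemes realize on $\mathcal P(C_1,\dots,C_\nu)$ the rule*
$$w=\frac{\sum_i\tilde\beta_i\pi^i}{\sum_i\tilde\beta_i},\qquad \frac1{\tilde\beta_i}=\sum_{j=1}^k\pi^i\bigl(\lambda^{-1}(j)\bigr)^2.\tag{5}$$

If the labels are distinct within each class, then (5) coincides with (1). No scheme is more economical.

**Theorem 1.** *Let $\nu\ge2$. The rule $\alpha$ is $k$-realizable on $\mathcal P(C_1,\dots,C_\nu)$ if and only if $k\ge\max_i m_i$.*

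**Example 1.** The system in [2, Example 2] has classes $\{1,2,3\}$ and $\{4,5\}$ with stationary vectors $(0.4,0.4,0.2)$ and $(0.4,0.6)$. With the labels $1,2,3,1,2$, restarts from these classes occur at the asymptotic rates $0.36\varepsilon^2$ and $0.52\varepsilon^2$. The classes receive the weights $13/22$ and $9/22$, and
$$w=\tfrac1{110}(26,\,26,\,13,\,18,\,27)^{\rm T},$$
which is the vector obtained by projection in [2]. The same links work for every proper matrix with these two classes. By Theorem 1, two layers cannot achieve this.

## 7. APPROXIMATION WITH FEWER LAYERS

Define the *distortion* of a rule $w$ as the least $\Delta\ge1$ such that
$$w_u\alpha_v\le\Delta\,w_v\alpha_u\tag{6}$$
for all agents $u,v$ and all matrices in the family. It is infinite if there is no such $\Delta$. Thus it measures the largest factor by which the relative influence of two agents is misrepresented.

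**Theorem 2.** *Let $\nu\ge2$, $m_1=\dots=m_\nu=m$, and $k\le m$. On $\mathcal P(C_1,\dots,C_\nu)$, every $k$-realizable rule has distortion at least $m/k$, and some $k$-realizable rule has distortion at most $\lceil m/k\rceil$.*

In particular, the optimal distortion is exactly $m/k$ when $k$ divides $m$.

## 8. THE CASE OF UNKNOWN CLASSES

The restart in Section 6 chooses all classes with equal probability. If the classes are unknown, restarting at a uniformly chosen agent does not do this. It favors large classes and classes followed by many nonbasic agents. The bias can be removed by links of different orders of magnitude, which single out the member of each class with the least number.

Take $n+2$ layers, denoted by $1,\dots,n$, $0$, and $*$. Put $\delta=\varepsilon^{n+1}$ and $Z=\sum_{v=1}^n\varepsilon^v$. A restart now leads to node $(v,v)$ with probability $\varepsilon^v/Z$. The $Q$-moves are as follows, where $1\le v\le n$.

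| From | To | Probability |
|---|---|---|
| $(v,u)$, $u\le v$ | $(0,u)$ | $\delta\varepsilon^u$ |
| $(v,v)$ | restart | $\delta^2$ |
| $(v,u)$, $u\ne v$ | restart | $\delta^3$ |
| $(0,u)$ | $(*,u)$ | $\delta^3\varepsilon^{2u}$ |
| $(*,u)$ | $(u,u)$ | $\delta$ |

**Theorem 3.** *Let $n\ge2$. As $\varepsilon\to0$, these $(n+2)$-layer schemes realize $\alpha$ on the set of all proper stochastic matrices of order $n$. Every realization of $\alpha$ on this set needs at least $n-1$ layers.*

Thus the regularized power limit of every proper matrix can be recovered from ordinary power limits, using weak links that depend only on $n$.

## 9. IS THERE A CHEAPER RULE?

Suppose now that all agents are basic, so that $P=\operatorname{diag}(P_1,\dots,P_\nu)$. Call the numbers $w(C_1),\dots,w(C_\nu)$ the *class weights* of a rule. The rule is *anonymous* if its class weights do not change when any block $P_i$ is replaced by $\sigma P_i\sigma^{\rm T}$, where $\sigma$ is a permutation matrix. This is a condition on the outcome only. The schemes need not have any symmetry.

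Both (1) and (3) are anonymous. The class weights of (3) ignore the influences within the classes, while those of (1) reward uniformity. One might hope to respond to some other feature of a class at a much smaller cost. The following theorem rules this out.

**Theorem 4.** *Let all agents be basic, and let $w$ be an anonymous $k$-realizable rule on $\mathcal P(C_1,\dots,C_\nu)$. Fix all blocks except $P_i$, and put $m=m_i$.*

1. *If $k<m/2$, then the class weights are the same for all positive $P_i$.*
2. *If $k\le m-\log_2m-2$ and the class weights depend on $P$ only through $P^\infty$, then they are the same for all primitive $P_i$.*

For a continuous rule, item 1 extends to all primitive blocks. When $\nu,m\ge2$, Proposition 1 shows that $m$ layers suffice for the nonconstant rule $\alpha$ on classes of size $m$. Hence item 1 is sharp within a factor of two, and item 2 within the additive term $\log_2m+2$.

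Like an ordinary power limit, the vector $\alpha$ is stationary for $P$ and is determined by $P^\infty$. Among anonymous rules with these two properties, Theorem 4 identifies all the inexpensive ones.

**Corollary 1.** *Let all agents be basic, and let $w$ be an anonymous rule on $\mathcal P(C_1,\dots,C_\nu)$ that is determined by $P^\infty$ and satisfies $w^{\rm T}P=w^{\rm T}$. Then either $w$ is a PageRank limit (3) with a fixed $\theta$, and one layer suffices, or every realization of $w$ needs more than $\min_i(m_i-\log_2m_i-2)$ layers.*

Indeed, if the second alternative fails, we can change the blocks one at a time and conclude that the class weights are constants $c_i$. Stationarity gives $w=\sum_ic_i\pi^i$, which is (3) for any $\theta$ with $\theta(C_i)=c_i$.

Item 2 of Theorem 4 rests on the following geometric statement.

**Proposition 2.** *Let $h$ be a nonzero real homogeneous polynomial of degree $d\ge1$ on $V_m$, invariant under permutations of the coordinates. Suppose that through every point of $V_m$ there passes a real affine subspace of dimension $r\ge1$ on which $h$ is constant. Then $d\ge2^{r-1}+2$.*

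**Remark 2.** Consider a randomized automaton with $k$ states that reads independent letters with a positive distribution $\pi$ on $m\ge2$ letters, and suppose that its chain of states is regular. It is a $k$-layer scheme applied to $\mathbf 1\pi^{\rm T}$, with the accepting states encoded by $Bs$. The proof of item 2 uses only Lemma 2 and the symmetry of $\varphi$. Therefore, if the limiting acceptance probability is *any* nonconstant symmetric function of $\pi$, then $k>m-\log_2m-2$. Unlike the bound in [8], this is not tied to a particular testing problem, although it requires exact symmetry.

## 10. CONCLUSION

The projection consensus is a limit of consensuses produced by weak links that do not depend on the influence matrix. With two or more prescribed final classes, each agent needs as many opinions as the largest class has members. With unknown classes, $n+2$ opinions suffice and $n-1$ are necessary. For systems of basic agents, every anonymous choice of a stationary vector determined by $P^\infty$ is either a PageRank limit or needs almost as many layers as the smallest class has members. We do not know whether the logarithmic term in Theorem 4 is necessary, or whether $m/2$ in its first item can be replaced by $(1-o(1))m$.

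## APPENDIX

**Proof of Lemma 1.** Let the walk start at $v$, and let $g_u$ be the mean number of steps made from $u$. These numbers are finite, since $A$ is irreducible and $\gamma\ne0$. The probability of being stopped at $u$ is $(g^{\rm T}A)_u\gamma_u$. Hence
$$g^{\rm T}A\gamma=1,\qquad g^{\rm T}(I-A)=e_v^{\rm T}-g^{\rm T}A\operatorname{diag}(\gamma).$$
The first equation gives $G:=\mathbf 1^{\rm T}g\ge1/\max_u\gamma_u\to\infty$. The right side of the second is a difference of two probability vectors. Thus every limit point of $g/G$ is stationary, and both $g/G$ and $A^{\rm T}g/G$ tend to $\pi$. Since $\pi>0$, we have $g_u\sim G\pi_u$ and $(g^{\rm T}A)_u\sim G\pi_u$. The first equation now gives $G\sim1/\pi^{\rm T}\gamma$. ∎

For the lower bounds we need a definition. Let $\mathcal K$ be a compact set of $r$-dimensional linear subspaces of a Euclidean space. A function $g$ on an open set $U$ is *ruled by $\mathcal K$ at $z$* if it is constant on $(z+K)\cap U$ for some $K\in\mathcal K$. It is *ruled by $\mathcal K$* if this holds at every point of $U$. It is *$r$-ruled* if it is ruled by the set of all $r$-dimensional subspaces. The same definitions apply in an affine space.

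**Lemma A.1.** *Let continuous functions $g_l$ converge to $g$ uniformly on compact subsets of $U$, each such subset lying in the domain of $g_l$ for large $l$. If $z_l\to z\in U$ and $g_l$ is ruled by $\mathcal K$ at $z_l$, then $g$ is ruled by $\mathcal K$ at $z$.*

**Proof of Lemma A.1.** Pass to a subsequence along which the corresponding subspaces $K_l$ converge to some $K\in\mathcal K$. Any $\xi\in K$ is a limit of vectors $\xi_l\in K_l$. If $z+\xi\in U$, then $g(z+\xi)=\lim g_l(z_l+\xi_l)=\lim g_l(z_l)=g(z)$. ∎

Let $g$ be analytic and nonconstant near $z_0$. Its *leading form* at $z_0$ is the nonzero homogeneous term of least degree $d$ in $g(z_0+z)-g(z_0)$. This form is the locally uniform limit of $\eta^{-d}(g(z_0+\eta z)-g(z_0))$ as $\eta\to0$. By Lemma A.1, if $g$ is ruled by $\mathcal K$, then so is its leading form, on the whole space.

**Proof of Lemma 2.** Let $f_l$ and $\varphi_l$ be the functions (4) for the $l$th scheme of a realizing sequence.

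1\. In the $km$ rows $(j,u)$ with $u\in C$, the entries of $W$ are linear forms in the entries of $A$ with nonnegative coefficients. The other rows do not depend on $A$. By the tree theorem, $f_l=N_l/D_l$, where
$$D_l=\sum_\omega\tau_\omega,\qquad N_l=\sum_\omega\tau_\omega(Bs)_\omega.$$
Each tree sum $\tau_\omega$ is a polynomial with nonnegative coefficients and degree at most $km$, whatever the number of hubs. Each coefficient of $N_l$ is bounded in absolute value by $\max_u|s_u|$ times the corresponding coefficient of $D_l$.

Scale both polynomials so that the coefficients of $D_l$ sum to one. Along a subsequence, they converge coefficientwise to polynomials $N$ and $D$. The coefficients of $D$ are nonnegative and sum to one, so $D>0$ on $\mathcal A_m$. Therefore $f=N/D$, and $f_l\to f$ uniformly on compact subsets of $\mathcal A_m$. We keep this subsequence below.

If $A=\mathbf 1\pi^{\rm T}$, then for each $j$ the rows $(j,u)$, $u\in C$, of $W$ coincide. In a minor of $I-W$, subtract one of these rows from the others, for each $j$. At most $k$ rows then depend on $\pi$, each affinely. Thus $N_l$ and $D_l$ restrict to polynomials of degree at most $k$ on the simplex, and so do their limits.

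2\. Fix a scheme and $A$. Since $\mu^{\rm T}(Bs-f_l(A)\mathbf 1)=0$ and $W$ is regular, there is a vector $y$ with
$$(I-W)y=Bs-f_l(A)\mathbf 1.$$
Let $W'$ and $\mu'$ correspond to $A'$. Multiplication by $\mu'^{\rm T}$ gives the standard perturbation identity (cf. [13])
$$f_l(A')-f_l(A)=\mu'^{\rm T}(W'-W)y=\sum_{j=1}^k\mu_j'^{\rm T}(A'-A)x_j.\tag{A.1}$$
Here $\mu'_j\ge0$ and $x_j$ are the restrictions of $\mu'$ and $Qy$ to $\{j\}\times C$. The vectors $x_j$ do not depend on $A'$. Since $(A'-A)\mathbf 1=0$, they can be replaced by their orthogonal projections onto $V_m$.

For a $k$-dimensional subspace $X\subseteq V_m$, put
$$K_X=\{E\in\mathbb R^{m\times m}:E\mathbf 1=0,\ EX=0\}.$$
These subspaces form a compact family $\mathcal K_k$. By (A.1), every $f_l$ is ruled by $\mathcal K_k$. By Lemma A.1, so is $f$, which is the assertion.

3\. Take the vectors $x_j$ for $A=\mathbf 1\pi^{\rm T}$. Maximize $x_k^{\rm T}p$ over the polytope
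$$\{p\ge0:\ \mathbf 1^{\rm T}p=1,\ \ x_j^{\rm T}p=x_j^{\rm T}\pi\ \text{ for } j<k\},$$
which contains $\pi$. There are $k$ equations, so a maximizing vertex $\pi'_l$ has at most $k$ nonzero components. Also, $x_j^{\rm T}(\pi'_l-\pi)\ge0$ for all $j$. By (A.1),
$$\varphi_l((1-t)\pi+t\pi'_l)\ge\varphi_l(\pi),\qquad 0\le t<1.$$
Take a limit point $\pi'$ of the vectors $\pi'_l$ and use the locally uniform convergence. ∎

The next observations apply to both constructions. A *cycle* is the part of the trajectory between consecutive restarts. A *sojourn* is the part between consecutive listed $Q$-moves, including a move that happens to lead to the same node.

In both constructions a restart is accessible from every node, and its destination is independent of the past. Hence $W$ has one final class, and its stationary vector is proportional to the mean numbers of visits during a cycle. For all $\varepsilon$ below a bound independent of $P$, the matrix $Q$ is stochastic with positive diagonal. Then $W\ge c\widehat P$ for some $c>0$. The final class of $W$ therefore contains an aperiodic final class of $\widehat P$, so $W$ is regular.

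**Proof of Proposition 1.** Consider a cycle starting in $C_i$. It remains in $C_i$. Write $\pi=\pi^i$ and $p_j=\pi(\lambda^{-1}(j))$. By Lemma 1, a sojourn in layer $j$, wherever it starts,

* makes $\sim\pi_u/\varepsilon$ visits to $(j,u)$ on average;
* is followed within the cycle by a sojourn in layer $j'$ with probability $\sim p_{j'}$;
* ends in a restart with probability $\sim\varepsilon p_j$.

Let $M_j$ be the mean number of sojourns in layer $j$ during the cycle, and let $M=\sum_jM_j$. The cycle contains exactly one restart, so $\varepsilon\sum_jM_jp_j\sim1$. In particular, $M\to\infty$. Counting entries into layer $j$ gives $M_j=(1+o(1))p_jM+O(1)$. Consequently,
$$M\sim\frac1{\varepsilon\sum_jp_j^2}=\frac{\tilde\beta_i}{\varepsilon}.$$
A cycle starts in $C_i$ with probability $1/\nu$. Hence the mean number of visits per cycle to the nodes of $u\in C_i$ is $\sim\tilde\beta_i\pi^i_u/(\nu\varepsilon^2)$. Nonbasic agents are never visited. Normalization gives (5). ∎

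**Proof of Theorem 1.** Sufficiency follows from Proposition 1. For necessity, let $C_i$ be a largest class and suppose that $k<m_i$. Apply Lemma 2 with $C=C_i$ and $s=\mathbf 1_{C_i}$. By (1),
$$\varphi(\pi)=\frac1{1+c\|\pi\|^2},\qquad c=\sum_{j\ne i}\beta_j>0.$$
The uniform vector is the unique maximizer of this function. Item 3 of Lemma 2, applied at that vector, produces other maximizers, because $\pi'$ has a zero component. This is a contradiction. ∎

**Proof of Theorem 2.** Use each label at most $\lceil m/k\rceil$ times in each class. By nonnegativity and the Cauchy–Schwarz inequality,
$$\|\pi^i\|^2\le1/\tilde\beta_i\le\lceil m/k\rceil\,\|\pi^i\|^2.$$
Thus (5) has distortion at most $\lceil m/k\rceil$.

For the lower bound, we may assume that $k<m$ and that $\Delta$ is finite. Then (6) implies that all basic agents have positive weights. Start from a matrix with $P_i=\mathbf 1\mathbf 1^{\rm T}/m$ for all $i$, and number the classes so that $w(C_1)\ge w(C_2)$ at this matrix.

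Apply item 3 of Lemma 2 with $C=C_1$ and $s=\mathbf 1_{C_1}-\mathbf 1_{C_2}$. The inequality $w(C_1)\ge w(C_2)$ persists when $P_1$ is replaced by $\mathbf 1\pi_t^{\rm T}$, where $\pi_t=(1-t)\mathbf 1/m+t\pi'$. Summing (6) over $u\in C_1$ and $v\in C_2$, we obtain
$$\Delta\ge\frac{\alpha(C_2)}{\alpha(C_1)}=m\|\pi_t\|^2.$$
Let $t\to1$. Since $\pi'$ has at most $k$ nonzero components, $\|\pi'\|^2\ge1/k$. ∎

**Proof of Theorem 3.** The lower bound is Theorem 1 for two classes of sizes $n-1$ and $1$.

Fix a proper $P$. During a cycle, the agent coordinate performs a $P$-walk. The mean time spent at nonbasic agents is therefore $O(1)$. Fix a class $C_i$, let $\ell$ be its least member, and write $\pi=\pi^i$.

Consider a sojourn inside $C_i$ in a layer $v\in C_i$. Since $\delta=o(\varepsilon^\ell)$, its stopping probabilities satisfy $\pi^{\rm T}\gamma\sim\delta\varepsilon^\ell\pi_\ell$. By Lemma 1, it ends in a restart with probability
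$$\sim\frac{\delta\pi_v}{\varepsilon^\ell\pi_\ell}=o(1).\tag{A.2}$$
Otherwise it leads to layer $0$.

We claim that a cycle reaches $\{0\}\times C_i$ with probability $\sim\varepsilon^\ell/Z$. There are three cases for its starting node $(v,v)$.

* If $v=\ell$, the cycle reaches this set with conditional probability $1-o(1)$, by (A.2).
* The starts with $v>\ell$ have total probability $O(\varepsilon^{\ell+1})/Z$.
* If $v<\ell$, the walk must leave layer $v$ for layer $0$ at some $u\le v$ from which $C_i$ is accessible. Since $u\notin C_i$, this agent is nonbasic. Such a move has conditional probability $O(\delta)$, so these starts contribute $o(\varepsilon^\ell)/Z$.

This proves the claim.

After reaching $\{0\}\times C_i$, the walk makes *rounds* until it restarts. A round consists of a stay in layer $0$, a stay in layer $*$, and a stay in a layer $v\in C_i$. By Lemma 1, layer $v$ is chosen with probability $\sim\pi_v$. By (A.2), each round ends in a restart with probability $\sim\delta\|\pi\|^2/(\varepsilon^\ell\pi_\ell)$, wherever it begins. The mean number of rounds is asymptotic to the reciprocal of this quantity.

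Again by Lemma 1, a round makes $\sim\pi_u/(\delta^3\varepsilon^{2\ell}\pi_\ell)$ visits to $(0,u)$ on average. The mean number of visits per cycle to $(0,u)$, $u\in C_i$, is thus
$$\sim\frac{\varepsilon^\ell}{Z}\cdot\frac{\varepsilon^\ell\pi_\ell}{\delta\|\pi\|^2}\cdot\frac{\pi_u}{\delta^3\varepsilon^{2\ell}\pi_\ell}=\frac{\beta_i\pi^i_u}{Z\delta^4}.\tag{A.3}$$

It remains to bound the time spent at basic agents outside layer $0$. After entering a final class, the walk makes at most two such stays before the first round and two in each round. Each has mean length at most $\delta^{-3}$, and the mean number of rounds is $O(\delta^{-1})$. This time is therefore $O(\delta^{-4})$, which is negligible compared with (A.3) because $Z\to0$. Normalizing (A.3) gives (1). ∎

**Proof of Proposition 2.** There is no nonzero invariant linear form on $V_m$. A nonzero invariant quadratic form is a multiple of $\|z\|^2$ and is not constant on any real line. Hence $d\ge3$, which settles the case $r=1$.

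For $r\ge2$ we use induction on $m$. Since $h$ is nonconstant, $r\le m-2$, so there is nothing to prove for $m\le3$. Let $m\ge4$, and put $a_v=e_v-\mathbf 1/m$. Then $V_m=\mathbb Ra_1\oplus V'$, where $V'=\{y\in V_m:y_1=0\}$ is a copy of $V_{m-1}$. Write
$$h(ta_1+y)=\sum_{j=0}^dt^{d-j}h_j(y).$$
Each $h_j$ is homogeneous of degree $j$ and is invariant under permutations of the last $m-1$ coordinates.

*Case 1: $h_0=0$.* Let $p\ge1$ be the least index with $h_p\ne0$. If $p=d$, then $h$ is invariant under translations along $a_1$. By symmetry, the same holds for all the vectors $a_v$, which span $V_m$. This is impossible, so $p<d$.

By Lemma A.1, the polynomial
$$t^{d-p}h_p(y)=\lim_{\eta\to0}\eta^{-p}h(ta_1+\eta y)$$
is $r$-ruled. Take a point with $t=1$ and $h_p(y)\ne0$. On an $r$-dimensional affine subspace through it, this product of polynomials is a nonzero constant. Each factor is then constant on that subspace. In particular, the subspace lies in the hyperplane $t=1$.

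Thus $h_p$ is $r$-ruled at a dense set of points of $V'$, and hence everywhere by Lemma A.1. The induction hypothesis gives $d>p\ge2^{r-1}+2$.

*Case 2: $h_0=c\ne0$.* Put $j^*=\lfloor d/2\rfloor+1$. We first show that not all of $h_1,\dots,h_{j^*}$ vanish. We have $a_2=qa_1+y_0$, where $q=-1/(m-1)$ and $y_0\in V'$. Therefore
$$h(\xi a_1+\zeta a_2)=c(\xi+q\zeta)^d+\sum_{j=1}^d(\xi+q\zeta)^{d-j}\zeta^jh_j(y_0).$$
If $h_1=\dots=h_{j^*}=0$, the coefficient of $\xi^{d-j}\zeta^j$ equals $c\binom djq^j$ for every $j\le j^*$. The left side is symmetric in $\xi$ and $\zeta$. Comparing the indices $j^*$ and $d-j^*<j^*$ gives $q^{j^*}=q^{d-j^*}$, contrary to $0<|q|<1$.

Hence the least positive index $p$ with $h_p\ne0$ exists and satisfies $p\le d/2+1$. The restriction of $h$ to the hyperplane $t=1$ is $(r-1)$-ruled. So is its leading form at $a_1$, which is $h_p$. By the induction hypothesis, $p\ge2^{r-2}+2$. Consequently, $d\ge2p-2\ge2^{r-1}+2$. ∎

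**Proof of Theorem 4.** Define $f$ and $\varphi$ by (4) with $C=C_i$ and $s=\mathbf 1_{C_j}$, where $j$ is arbitrary. Anonymity gives
$$f(\sigma A\sigma^{\rm T})=f(A),\qquad\varphi(\sigma\pi)=\varphi(\pi).$$
In both items $k<m$. By Lemma 2, $f$ and $\varphi$ are analytic on convex domains. Each of them is therefore either constant or has a leading form at every point.

1\. Suppose that $f$ is nonconstant, and let $h$ be its leading form at $\mathbf 1\mathbf 1^{\rm T}/m$. This is a polynomial on $\{E:E\mathbf 1=0\}$. It is invariant under $E\mapsto\sigma E\sigma^{\rm T}$ and is ruled by $\mathcal K_k$. Choose $E$ with $h(E)\ne0$. There are $k$-dimensional subspaces $X,Y\subseteq V_m$ such that
$$h=0\ \text{ on }K_X,\qquad h=h(E)\ \text{ on }E+K_Y.$$
By invariance, $h=h(E)$ also on $\sigma E\sigma^{\rm T}+K_{\sigma Y}$ for every $\sigma$.

Let $\omega_X,\omega_Y\in\Lambda^kV_m$ be the exterior products of bases of $X$ and $Y$. Since $2k\le m-1$, there is $\omega\in\Lambda^kV_m$ with $\omega_X\wedge\omega\ne0$. By irreducibility, the elements $\sigma\omega_Y$ span $\Lambda^kV_m$. Hence $\omega_X\wedge\sigma\omega_Y\ne0$ for some $\sigma$, which means that $X\cap\sigma Y=\{0\}$.

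The sum $\mathbb R\mathbf 1\oplus X\oplus\sigma Y$ is thus direct. Choose a matrix $E^*$ that vanishes on $\mathbb R\mathbf 1\oplus X$ and agrees with $\sigma E\sigma^{\rm T}$ on $\sigma Y$. It belongs to both $K_X$ and $\sigma E\sigma^{\rm T}+K_{\sigma Y}$. Then $0=h(E^*)=h(E)$, a contradiction. (This last step is a linear analogue of the familiar fact that certificates for different values of a Boolean function must overlap [14].)

2\. Put $r=m-1-k$, so that $r\ge1+\log_2m$. Apply item 2 of Lemma 2 with $A=\mathbf 1\pi^{\rm T}$ and $A'-A=\mathbf 1\xi^{\rm T}$, where $\xi\in V_m$ is orthogonal to $X$. It shows that $\varphi$ is $r$-ruled.

Suppose that $\varphi$ is nonconstant, and let $h$ be its leading form at $\mathbf 1/m$, of degree $d$. By item 1 of Lemma 2, $\varphi-\varphi(\mathbf 1/m)$ is a nonzero polynomial of degree at most $k$ divided by a polynomial that does not vanish at $\mathbf 1/m$. Hence $d\le k$. On the other hand, $h$ is invariant and $r$-ruled on $V_m$, so Proposition 2 gives
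$$d\ge2^{r-1}+2\ge m+2>k.$$
This contradiction shows that $\varphi$ is constant.

Finally, replacing a primitive block $P_i$ by $\mathbf 1(\pi^i)^{\rm T}$ does not change $P^\infty$. Thus $w(C_j)=\varphi(\pi^i)$ is the same for all primitive $P_i$. ∎
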